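# Discriminating $M$ mixed states with a state preparation circuit

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quantum nearest neighbor algorithm of Basheer, Afham and Goyal identifies which of $M$ known pure states a circuit prepares, using $O(\sqrt M/\epsilon)$ calls at precision $\epsilon$. We determine the cost of this task when the known states are mixed and the circuit prepares an arbitrary purification. Inverse and controlled calls are allowed, and only calls to this circuit are counted. If the states are pairwise $\epsilon$-far in Bures distance, the worst-case cost is $\Theta(\sqrt M/\epsilon)$ for $M\le\epsilon^{-2}$. If they are pairwise $\epsilon$-far in trace distance, it is $M^{1/4}/\epsilon$ for $M\le\epsilon^{-4}$, up to factors polylogarithmic in $M/\epsilon$. Beyond these ranges, measuring copies is optimal up to such factors. The upper bounds are independent of the dimension, and the lower bounds hold for diagonal states.

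## 1 Introduction

Quantum state discrimination asks which member of a known list of states we have been given. For $M$ states at mutual distance at least $\epsilon$, it can be solved with $O(\log M/\epsilon^2)$ copies [2]. A circuit that prepares the state is a stronger resource, since it can also be run backwards. Basheer, Afham and Goyal [1] considered this version as an application of their quantum $k$ nearest neighbors (Q$k$NN) algorithm. With $k=1$ and precision $\epsilon$, their algorithm makes $O(\sqrt M/\epsilon)$ calls. They recall that discrimination is ordinarily posed for mixed states, but their Swap test computes the fidelity only in the pure setting.

Compared with copies, this improves the dependence on $\epsilon$ quadratically and worsens the dependence on $M$ exponentially. For pure states, standard bootstrapping removes the loss. In this article we show that for mixed states a power of $M$ is unavoidable, and we find the power. It depends on which distance separates the states.

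| Separation of the $M$ states | Worst-case number of calls | |
|---|---|---|
| Pure, either distance | $O(\log M/\epsilon)$ | Appendix E, for comparison |
| Mixed, trace distance | $\widetilde\Theta(\min\{M^{1/4}/\epsilon,\ 1/\epsilon^2\})$ | Theorem 2 |
| Mixed, Bures distance | $\Theta(\sqrt M/\epsilon)$ for $M\le\epsilon^{-2}$ | Theorem 1 |

Here $\epsilon\le1/4$, and a tilde hides powers of $\log(M/\epsilon)$. The list is known classically, the purification is arbitrary, and gates other than the unknown circuit are free.

The closest previous work is by Belovs [3], who showed that distinguishing two distributions at Hellinger distance $\epsilon$ takes $\Theta(1/\epsilon)$ calls. For $M$ states separated in trace distance, $\widetilde O(\sqrt M/\epsilon)$ calls suffice by running a knockout tournament with the expectation estimation algorithms of [4, 5]. The same scaling appears in approximate minimum finding [6, 7]. It is essentially optimal for estimating $M$ arbitrary expectations at high precision [4] and for selecting among $M$ unrelated expectations [7]. Those lower bounds do not apply under the promise that the state is one of $M$ known ones. We know of no earlier lower bound growing as a power of $M$ under this promise, and no earlier dimension-independent algorithm for mixed states with cost $\widetilde O(M^c/\epsilon)$ for $c<1/2$.

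Several of our ingredients are borrowed. The Bures algorithm extends the two-distribution argument of [3] and uses the catalyst construction of Belovs and Yolcu [8]. The trace distance algorithm combines halving, as in oracle identification [9], with a Szegedy walk [10] modeled on the data augmentation sampler [11]. It hides one important coordinate among many random ones, as do learning graphs for $k$-distinctness [12]. The lower bounds use the adversary method for state preparation oracles [13], written in the Fourier basis as in [14]. The hard family for Bures distance follows the idea of the surjectivity bound of Beame and Machmouchi [15]. The main new ingredients are the walk of Section 4.3 and the matching adversary weights of Appendix D.

Section 2 gives the background. Sections 3 and 4 present the two algorithms. Section 5 counts their calls and establishes the lower bounds. Section 6 gives two applications, and Section 7 concludes. The longer verifications are in the appendices.

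## 2 Background

### 2.1 Discrimination with a circuit

We are given classical descriptions of at most $M$ *train states* $\rho_0,\rho_1,\dots$ on a finite-dimensional space $\mathcal H$. We may call a unitary $\mathcal V$ on $\mathcal H\otimes\mathcal E$, its inverse, and their controlled versions. The vector $|\psi\rangle=\mathcal V|0\rangle$ purifies the *test state* $\rho$, which is promised to be a train state. The task is to output its index with probability at least $2/3$, for every such $\mathcal V$.

With $\mathrm F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1^2$, the Bures and trace distances are
$$\mathrm B(\rho,\sigma)=\sqrt{2-2\sqrt{\mathrm F(\rho,\sigma)}},\qquad \mathrm D(\rho,\sigma)=\tfrac12\|\rho-\sigma\|_1\le \mathrm B(\rho,\sigma).$$

**Definition 1.** $Q_{\mathrm B}(M,\epsilon)$ is the least number of calls that suffices for all finite-dimensional $\mathcal H,\mathcal E$ and all lists with pairwise Bures distances at least $\epsilon$. The quantity $Q_{\mathrm D}(M,\epsilon)$ is defined in the same way for trace distance.

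Throughout, $M\ge2$ and $0<\epsilon\le1/4$. Preparing and measuring copies [2] gives
$$Q_{\mathrm D}(M,\epsilon)\le Q_{\mathrm B}(M,\epsilon)=O(\log M/\epsilon^2).\tag{1}$$

For any $\rho,\sigma$, some projector $P$ satisfies $\operatorname{tr}P(\rho-\sigma)=\mathrm D(\rho,\sigma)$. There is also a projective measurement whose outcome distributions $p,q$ on the two states satisfy [16]
$$\sum_a(\sqrt{p_a}-\sqrt{q_a})^2=\mathrm B(\rho,\sigma)^2.\tag{2}$$

### 2.2 Standard subroutines

1. *Mean estimation* [17]. If $S$ is a known observable with $\operatorname{tr}\rho S^2\le\sigma^2$, then $O(1+\sigma/\eta)$ calls estimate $\operatorname{tr}\rho S$ within $\eta$ with probability at least $2/3$.
2. *Fixed-point amplification* [18]. Suppose a circuit prepares a flagged state with positive amplitude at least $1/2$. Then $O(\log(1/\eta))$ uses of the circuit and its inverse prepare that state, including its phase, within norm error $\eta$.
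3. *Search* [19]. The OR of $n$ bits can be computed with error probability $\eta$ using $O(\sqrt n\log(1/\eta))$ queries.
4. *Random projection* [20]. Fix $M$ real vectors and draw $k=O(\log(M/\eta))$ independent uniform sign vectors $s_1,\dots,s_k$. With probability at least $1-\eta$, every difference $u$ of two of the fixed vectors satisfies $k^{-1}\sum_l(s_l\cdot u)^2\ge\|u\|_2^2/2$.

### 2.3 Two-reflection test

Let $U$ be the product of the reflections about two subspaces $\mathcal P$ and $\mathcal K$, and let $s\in\mathcal P$ be a unit vector. The *two-reflection test at resolution $\beta$* runs phase estimation for $U$ on $s$ with $T=\lceil10/\beta\rceil$ steps and accepts on outcome zero. It accepts with probability $\|T^{-1}\sum_{t<T}U^ts\|^2$. This is at least $|\langle w|s\rangle|^2$ for every unit vector $w\in\mathcal P\cap\mathcal K$.

By Jordan's lemma, $\mathcal P$ has an orthonormal basis whose vectors lie in mutually orthogonal subspaces invariant under both reflections. If such a vector makes angle $\alpha$ with $\mathcal K$, the eigenvalues of $U$ on its subspace are $e^{\pm2i\alpha}$. The average of the powers of $U$ then has norm at most $1/(T\sin\alpha)$ there. Splitting $s$ according to whether $\sin\alpha\le\beta$ gives
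$$\Pr[\text{accept}]\le0.01+\sup\{|\langle v|s\rangle|^2:\ v\in\mathcal P,\ \|v\|=1,\ \operatorname{dist}(v,\mathcal K)\le\beta\},\tag{3}$$
where an empty supremum is zero.

## 3 Discrimination algorithm using fidelity

Suppose that all pairwise Bures distances are at least $\epsilon$. Add a flag qubit to obtain a known state $|\bot\rangle$ orthogonal to every purification. The reflection
$$\mathcal R_\psi=I-(|\bot\rangle-|\psi\rangle)(\langle\bot|-\langle\psi|)$$
exchanges $|\bot\rangle$ and $|\psi\rangle$ and costs two calls. We build the algorithm in four steps.

1. For $i<j$, take the measurement $\{\Pi_a\}$ of (2) for $\rho_i,\rho_j$ and put
$$O_{ij}=\frac1{\mathrm B(\rho_i,\rho_j)^2}\sum_a\frac{\sqrt{p_a}-\sqrt{q_a}}{\sqrt{p_a}+\sqrt{q_a}}\,\Pi_a,$$
omitting terms with $p_a=q_a=0$. Let $O_{ji}=-O_{ij}$ and $O_{ii}=0$. By (2), for all $i,j$,
$$\operatorname{tr}O_{ij}(\rho_i-\rho_j)=1-\delta_{ij},\qquad\operatorname{tr}\rho_iO_{ij}^2\le\epsilon^{-2}.$$

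2. Let $\kappa^2=\sqrt M/\epsilon$. For each purification $\psi$ of $\rho_i$, define
$$b_\psi=\kappa|i\rangle|\bot\rangle,\qquad c_\psi=\kappa^{-1}\sum_l|l\rangle\,\mathcal R_\psi O_{il}|\psi\rangle,$$
$$v_\psi=\tfrac1{\sqrt2}\big[(c_\psi+b_\psi)\oplus\mathcal R_\psi(c_\psi-b_\psi)\big].$$
Here and below $\mathcal R_\psi$ acts on the last register of each summand. We have $\|v_\psi\|^2=\|b_\psi\|^2+\|c_\psi\|^2\le2\kappa^2$.

3. Let $\phi$ purify $\rho_j$, and write $[u,u']=\langle u|u'\rangle-\langle\mathcal R_\psi u|\mathcal R_\phi u'\rangle$. Then
$$[c_\psi,b_\phi]=\langle\psi|O_{ij}|\psi\rangle-\langle\psi|O_{ij}|\phi\rangle,\qquad[b_\psi,c_\phi]=\langle\psi|O_{ij}|\phi\rangle-\langle\phi|O_{ij}|\phi\rangle.$$
Since $[\mathcal R_\psi u,\mathcal R_\phi u']=-[u,u']$, we get
$$[v_\psi,v_\phi]=[c_\psi,b_\phi]+[b_\psi,c_\phi]=1-\delta_{ij}.$$
Thus the vectors $|0\rangle\oplus\mathcal R_\psi v_\psi$ have the same Gram matrix as the vectors $|i\rangle\oplus v_\psi$. Hence a single known unitary $G$ satisfies
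$$G(|0\rangle\oplus\mathcal R_\psi v_\psi)=|i\rangle\oplus v_\psi$$
for all $i$ and all purifications $\psi$ of $\rho_i$.

4. Following [8], let $T=\lceil32\kappa^2\rceil$ and prepare $\big(T^{-1/2}\sum_{t=1}^T|t\rangle|0\rangle\big)\oplus0$. For $t=1,\dots,T$, apply $\mathcal R_\psi$ to the second summand, and then apply $G$ to block $t$ together with the second summand. Measure the index.

If the second summand had initially held $v_\psi/\sqrt T$, the final vector would be exactly $\big(T^{-1/2}\sum_t|t\rangle|i\rangle\big)\oplus v_\psi/\sqrt T$. The actual final state is therefore within $2\|v_\psi\|/\sqrt T\le1/2$ of $T^{-1/2}\sum_t|t\rangle|i\rangle$. The algorithm outputs $i$ with probability at least $3/4$ and makes $2T=O(\sqrt M/\epsilon)$ calls.

## 4 Discrimination algorithm using trace distance

Now suppose that all pairwise trace distances are at least $\epsilon$. Put $R=M^{1/4}$. For a precision $0<\tau<1$, put $\ell=C\ln(2M/\tau)$, where $C$ is a sufficiently large absolute constant. The algorithm rests on the following subroutine.

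**Lemma 1 (threshold test).** *Assume $\ell R\tau\le1/2$. Let $O_1,\dots,O_K$ be known observables of norm at most one, with $K\le M$, and write $x(\sigma)=(\operatorname{tr}\sigma O_j)_{j\le K}$. Suppose the test state $\rho$ belongs to a known list of at most $M$ states $\sigma$, all satisfying $\|x(\sigma)\|_2\le R\tau$. For every $\theta\ge0$ there is a test making $O(\ell^{9/2}R/\tau)$ calls which, with probability at least $2/3$,*

- *accepts if $\|x(\rho)\|_\infty\le\theta$;*
- *rejects if $\|x(\rho)\|_\infty\ge\theta+\tau$.*

### 4.1 A summary of the algorithm

Let $d=\lceil\log_2M\rceil$, $\tau=\epsilon/(4(d+1))$ and $\theta_i=\epsilon/2-(i+1)\tau$. If $\ell R\tau>1/2$, we measure copies as in (1). Otherwise we keep a list $\mathcal C$ of candidates and repeat the following round until one remains. We describe the round assuming that its random choices and subroutines succeed.

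1. Pair up the candidates, leaving at most one unpaired. For pair $j$, choose a projector $P_j$ whose expectations on the two states differ by at least $\epsilon$. Write $a(\sigma)=(\operatorname{tr}\sigma P_j)_j$.

2. Draw $k=O(d)$ sign vectors $s_l$, enough for the random projection property to hold for the vectors $a(\sigma)$ except with probability $1/(100d)$. Let $S_l=\sum_js_{lj}P_j$. Since $\mathbb E\operatorname{tr}\rho S_l^2\le M$, we have $\sum_l\operatorname{tr}\rho S_l^2\le100dkM$ except with probability $1/(100d)$.

   Estimate each $\operatorname{tr}\rho S_l$ within $R\tau/6$. Let $\mathcal C'$ consist of the candidates that agree with all the estimates to this accuracy. It contains $\rho$, and any two of its members satisfy
$$\|a(\sigma)-a(\sigma')\|_2\le\sqrt2R\tau/3\le R\tau/2.$$

3. Let $\hat a_j$ be a median of $a_j$ over $\mathcal C'$, and put $O_j=P_j-\hat a_jI$. For each $\sigma\in\mathcal C'$ and each $j$, at least half of the $\sigma'\in\mathcal C'$ satisfy $|a_j(\sigma)-a_j(\sigma')|\ge|x_j(\sigma)|$. Averaging over $\sigma'$ gives $\|x(\sigma)\|_2^2\le2(R\tau/2)^2$. So Lemma 1 applies to every subset of these observables.

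4. Test all the observables at threshold $\theta_0$. If the test accepts, then $\|x(\rho)\|_\infty<\epsilon/2$. Keep the members of $\mathcal C'$ with this property and end the round. At most one state of each pair survives.

5. If the test rejects, then $\|x(\rho)\|_\infty>\theta_0$, and we locate a large coordinate by bisection. Suppose a set $J$ contains an index with $|x_j(\rho)|\ge\theta_i$. Test the first half of $J$ at threshold $\theta_{i+1}$. On rejection, that half contains an index with $|x_j(\rho)|>\theta_{i+1}$. On acceptance, the other half contains one with $|x_j(\rho)|\ge\theta_i$. After at most $d$ steps we have an index $j$ with $|x_j(\rho)|\ge\theta_d=\epsilon/4$.

6. Find the sign of $x_j(\rho)$ by mean estimation. Keep the members of $\mathcal C'$ for which $x_j$ is nonzero and has that sign. By the choice of the median, at most half survive.

Each round keeps $\rho$ and leaves at most $\lceil|\mathcal C|/2\rceil$ candidates, so $d$ rounds suffice.

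### 4.2 On the threshold test

We first explain the idea informally. Choose a sparse random vector $y$ with roughly $\sqrt M$ nonzero entries. Prepare $n\approx M^{1/4}/\tau$ copies of the test state, each reweighted by $I+n^{-1/2}\sum_jy_jO_j$. For diagonal states, we could now alternate between resampling $y$ given the copies and resampling the copies given $y$. The stationary weight of $y$ would be its prior weight times approximately $\exp(\sqrt n\,y\cdot x)$.

We make the prior decay like $\exp(-\theta\sqrt n|y_j|)$ along each coordinate. If every $|x_j|$ is at most $\theta$, the bound on $\|x\|_2$ makes the initial distribution nearly stationary. If some $|x_j|$ exceeds $\theta+\tau$, the chain escapes along that coordinate.

A quantum walk detects this escape. Resampling $y$ becomes a reflection that needs no calls. Resampling all $n$ copies becomes a reflection that needs only about $\sqrt n$ calls. Both reflections also make sense for noncommuting observables.

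### 4.3 Constructing the threshold test

1. Set
$$n=\left\lceil\frac{\ell^3R}{\tau}\right\rceil,\qquad L=\left\lceil\frac{\ell}{\tau\sqrt n}\right\rceil,\qquad q=\frac1{L\ell^3R^2},\qquad\beta=\frac1{200}\sqrt{\frac qL}.$$
The assumption $\ell R\tau\le1/2$ gives $\tau^2n\le\ell^2$, and hence
$$\ell\le L\tau\sqrt n\le2\ell.\tag{4}$$
For large $C$, each of $M,n,L,1/q$ is at most $e^{\ell/10}$.

2. Let $\mu$ be the product distribution on $\{-L,\dots,L\}^K$ with
$$\Pr[y_j=t]=q\,e^{-\theta\sqrt n|t|}\qquad(t\ne0).$$
The remaining mass, at least $1-2qL$, is at $t=0$.

3. Let $\operatorname{clip}$ truncate real numbers to $[-1/2,1/2]$, and define
$$Y_y=n^{-1/2}\sum_jy_jO_j,\qquad E_y=I+\operatorname{clip}(Y_y),$$
$$z_y=\operatorname{tr}\rho E_y,\qquad|\psi_y\rangle=z_y^{-1/2}E_y^{1/2}|\psi\rangle.$$

4. Call $y$ *good* if every state $\sigma$ in the list satisfies
$$\operatorname{tr}\sigma\big(Y_y-\operatorname{clip}(Y_y)\big)^2\le(100n)^{-2},\qquad|y\cdot x(\sigma)|\le0.1.\tag{5}$$
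The set $\mathcal G$ of good vectors is known and is invariant under $y\mapsto-y$.

5. Define the subspaces
$$\mathcal P=\operatorname{span}\{|y\rangle|\psi_y\rangle^{\otimes n}:y\in\mathcal G\},$$
$$\mathcal K=\Big\{\sum_{y\in\mathcal G}\sqrt{\mu(y)}\,|y\rangle\,(E_y^{1/2})^{\otimes n}|\xi\rangle:\ \xi\in(\mathcal H\otimes\mathcal E)^{\otimes n}\Big\}.$$

6. Run the two-reflection test at resolution $\beta$ on
$$s=\mu(\mathcal G)^{-1/2}\sum_{y\in\mathcal G}\sqrt{\mu(y)}\,|y\rangle|\psi_y\rangle^{\otimes n}.$$

Appendices A and B show that the acceptance probability is at least $0.9$ in the first case of Lemma 1 and at most $0.05$ in the second. It remains to implement the operations.

The subspace $\mathcal K$ does not depend on $\mathcal V$, so its reflection is free. Controlled on $y$, one call followed by a unitary dilation of $(E_y/2)^{1/2}$ prepares $\psi_y$ with amplitude $\sqrt{z_y/2}\ge1/2$. Fixed-point amplification therefore prepares $\psi_y$, or reflects about it, with error $e^{-\ell}$ and $O(\ell)$ calls. In particular, $s$ costs $O(n\ell)$ calls.

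To reflect about $\mathcal P$, we must decide whether any of the $n$ registers is orthogonal to $\psi_y$. The corresponding $n$ projectors commute, so in a joint eigenbasis they act as classical bits. We compute their OR, apply a phase, and uncompute. This takes $O(\sqrt n\,\ell^2)$ calls when the search has norm error $e^{-\ell}$.

By (4), the total number of calls is
$$O(n\ell+\sqrt n\,\ell^2/\beta)=O(\ell^{9/2}R/\tau).$$
There are at most $e^{\ell/2}$ approximations, so their combined error is $O(e^{-\ell/2})$. This proves Lemma 1.

## 5 Complexity analysis

**Theorem 1.** *For $M\ge2$ and $0<\epsilon\le1/4$,*
$$Q_{\mathrm B}(M,\epsilon)=O\Big(\frac{\sqrt M}{\epsilon}\Big),\qquad Q_{\mathrm B}(M,\epsilon)=\Omega\Big(\min\Big\{\frac{\sqrt M}{\epsilon},\frac1{\epsilon^2}\Big\}\Big).$$

**Theorem 2.** *For $M\ge2$ and $0<\epsilon\le1/4$,*
$$Q_{\mathrm D}(M,\epsilon)=O\Big(\frac{M^{1/4}}{\epsilon}\log^8\frac M\epsilon\Big),\qquad Q_{\mathrm D}(M,\epsilon)=\Omega\Big(\min\Big\{\frac{M^{1/4}}{\epsilon\sqrt{\log M}},\frac1{\epsilon^2\log^2M}\Big\}\Big).$$

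Both lower bounds hold for diagonal states of dimension at most $M$, with $O(\log(M/\epsilon))$ purifying qubits. Together with (1), the theorems determine both quantities up to powers of $\log(M/\epsilon)$.

### 5.1 Upper bounds

Section 3 proves the upper bound of Theorem 1.

For Theorem 2, note that $d\le\ell=O(\log(M/\epsilon))$. If $\ell R\tau>1/2$, then $1/\epsilon<2\ell R$, and (1) gives $O(\ell^2R/\epsilon)$ calls. Otherwise the algorithm of Section 4.1 runs $O(d^2)$ threshold tests and $O(d^2)$ mean estimations, the latter costing $O(dR/\tau)$ calls each. Repeating each subroutine $O(\log(2d))$ times makes the total failure probability, including that of the random signs, less than $1/3$. The number of calls is
$$O\big(d^2\log(2d)\,\ell^{9/2}R/\tau\big)=O(\ell^8R/\epsilon).$$

### 5.2 Lower bounds

The next lemma reduces a lower bound to a question about classical samples. A *histogram* on a finite set $X$ is a vector $\nu$ of nonnegative integers indexed by $X$. We write $\nu+x$ for the result of adding one sample $x$.

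**Lemma 2.** *Let $p_0,\dots,p_K$ be distributions on $X$ with $p_0>0$ and $p_j\le2p_0$, and put $r_j=\sqrt{p_j/p_0}$. Let $\gamma_1,\dots,\gamma_K$ map histograms to $[0,3]$, with $\gamma_j(0)=1$. Suppose that $s>0$ satisfies, for every $c\in\mathbb C^K$ and every histogram $\nu$,*
$$\mathbb E_{x\sim p_0}\Big|\sum_{j=1}^Kc_j\big(r_j(x)^2-1\big)\Big|^2\le s^2\|c\|_2^2,\tag{6}$$
$$\mathbb E_{x\sim p_0}\sum_{j=1}^K\big(\gamma_j(\nu+x)-r_j(x)\gamma_j(\nu)\big)^2\le s^2.\tag{7}$$
*Then discriminating the states $\operatorname{diag}(p_j)$ takes $\Omega(\sqrt K/s)$ calls, already for $\dim\mathcal E$ polynomial in $|X|$, $K$ and $\lceil1/s\rceil$.*

The proof is in Appendix C. The square root of the likelihood ratio makes the left side of (7) vanish, but it is unbounded. The two exponents reflect the cost of making it bounded.

*Bures distance.* Let $K=\min\{M-1,\lfloor1/(2\epsilon^2)\rfloor\}$ and $X=\{0,\dots,K\}$. Give each nonzero point mass $\epsilon^2$ under $p_0$, so that $p_0(0)\ge1/2$. Obtain $p_j$ by moving the mass of $j$ to $0$. All pairwise Bures distances are at least $\epsilon$. The left side of (6) is
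$$\epsilon^2\|c\|_2^2+\frac{\epsilon^4}{p_0(0)}\Big|\sum_jc_j\Big|^2\le2\epsilon^2\|c\|_2^2.$$
Let $\gamma_j(\nu)=1$ if $\nu_j=0$, and $\gamma_j(\nu)=0$ otherwise. Only $x=0$ contributes to (7), and it contributes at most
$$K\Big(\sqrt{p_0(0)+\epsilon^2}-\sqrt{p_0(0)}\Big)^2\le K\epsilon^4/2\le\epsilon^2.$$
Lemma 2 with $s=\sqrt2\,\epsilon$ completes the proof of Theorem 1.

*Trace distance.* Let $m=\lfloor\log_2M\rfloor$, $X=\{0,1\}^m$ and $K=2^m-1$. Let $p_0$ be uniform. For nonzero $j\in\{0,1\}^m$, let
$$p_j(x)=2^{-m}\big(1+2\epsilon\,\chi_j(x)\big),\qquad\chi_j(x)=(-1)^{j\cdot x}.\tag{8}$$
All pairwise trace distances equal $\epsilon$. The characters are orthonormal, so (6) holds for every $s\ge2\epsilon$.

Put $\lambda=\ln(2M)$. If $2\epsilon\lambda>1$, the claimed lower bound is $O(1)$ and is trivial. Otherwise Appendix D constructs weights satisfying (7) with
$$s^2=O\big(\epsilon^2\lambda\sqrt K+K\epsilon^4\lambda^4\big).\tag{9}$$
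Lemma 2 then completes the proof of Theorem 2.

## 6 Applications

### 6.1 Nearest neighbors of mixed states

Consider any algorithm that returns a train state whose Bures distance from the test state exceeds the minimum by less than $\epsilon$. It solves our discrimination problem, so Theorem 1 applies to it. For $M\le\epsilon^{-2}$, no extension of Q$k$NN to mixed states with arbitrary purifications can improve on $\sqrt M/\epsilon$ calls at $k=1$. This remains true when the train set is known classically and may be preprocessed without limit.

### 6.2 Identifying a probability distribution

A reversible sampling program run on a superposition of its random seeds prepares a purification of its output distribution. Theorem 2 therefore identifies one of $M$ known distributions, pairwise $\epsilon$-far in total variation, with $\widetilde O(M^{1/4}/\epsilon)$ runs of the program and its inverse.

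The noisy parities (8) show how much an unknown purification can cost. Given a circuit for $\sum_x\sqrt{p_j(x)}|x\rangle$ with $j\neq0$, a Hadamard transform produces a superposition of $|0\rangle$ and $|j\rangle$ with amplitude at least $\epsilon$ on $|j\rangle$. Then $O(1/\epsilon)$ calls find $j$. With an arbitrary purification and $\epsilon\le2^{-m/4}$, the cost is $\widetilde\Theta(2^{m/4}/\epsilon)$.

## 7 Conclusion

We have determined, up to logarithmic factors, how many calls to a purification circuit identify one of $M$ known mixed states. At high precision, the square-root dependence of [1] is optimal under a Bures separation, and a fourth root is optimal under a trace distance separation.

Our algorithms use known unitaries that may need many gates, and we make no claim about running time. They also use the promise that the test state is in the list. We leave open the dependence on the rank of the states and the exact logarithmic factors in Theorem 2.

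## Appendix A. Most vectors are good

We claim that, for every $j$ and every $|t|\le L$,
$$\mu(\mathcal G^c\mid y_j=t)\le e^{-\ell/2}.\tag{10}$$
In particular, $\mu(\mathcal G^c)\le e^{-\ell/2}$. Since $\mu$ and $\mathcal G$ are symmetric, we may condition on $|y_j|=|t|$ instead. The coordinates are then still independent and symmetric, so all their mixed moments are nonnegative.

Every product of the $O_i$ has norm at most one. Expanding the power series gives
$$\|\mathbb E\cosh(2\ell Y_y)\|\le\mathbb E\cosh\Big(\frac{2\ell}{\sqrt n}\sum_iy_i\Big)=\prod_i\mathbb E\cosh\frac{2\ell y_i}{\sqrt n}.$$
By (4), $2\ell L/\sqrt n\le4/(\ell R)\le1/R$. Factor $j$ is thus at most $\cosh1$, and every other factor is at most $1+2qL/R^2$. Since $K\le R^4$, the product is at most $e^{2/\ell^3}\cosh1\le2$.

For real $u$ we have $(u-\operatorname{clip}u)^2\le2e^{-\ell}\cosh(2\ell u)$. By Markov's inequality, the first condition of (5) fails for a given $\sigma$ with probability at most $4\cdot10^4n^2e^{-\ell}$.

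Next, $L\|x(\sigma)\|_2\le2\ell R/\sqrt n\le2\sqrt{R\tau/\ell}\le2/\ell$. By Hoeffding's inequality, the second condition fails with probability at most $2e^{-\ell^2/800}$. A union bound over the list proves (10) for large $C$.

From now on write $x=x(\rho)$. For good $y$, (5) gives $|z_y-1-y\cdot x/\sqrt n|\le1/(100n)$. Using $|\ln(1+u)-u|\le u^2$ for $|u|\le1/2$, we obtain
$$|z_y-1|\le0.11/\sqrt n,\qquad|n\ln z_y-\sqrt n\,y\cdot x|\le0.03.\tag{11}$$

## Appendix B. Correctness of the threshold test

Identify a vector in $\mathcal P$ with its coefficients in the orthonormal basis $|y\rangle|\psi_y\rangle^{\otimes n}$. Put
$$w(y)=\sqrt{\mu(y)z_y^n}\qquad(y\in\mathcal G).$$
Taking $\xi=\psi^{\otimes n}$ shows that $w\in\mathcal P\cap\mathcal K$.

**All coordinates small.** Suppose $\|x\|_\infty\le\theta$. Pairing $y$ with $-y$ and using (11) gives
$$\langle s|w\rangle\ge e^{-0.015}\mu(\mathcal G)^{1/2}.$$
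Since $\cosh u-1\le u^2e^{|u|}/2$, we have
$$\mathbb Ee^{\sqrt n\,y_jx_j}-1=2q\sum_{t=1}^Le^{-\theta\sqrt n\,t}\big(\cosh(\sqrt n\,tx_j)-1\big)\le qnL^3x_j^2.$$
By (4), $qnL^3\|x\|_2^2\le4/\ell$. Independence and (11) now give $\|w\|^2\le e^{0.03+4/\ell}$. The test accepts with probability at least
$$|\langle s|w\rangle|^2/\|w\|^2\ge e^{-0.06-4/\ell}\mu(\mathcal G)\ge0.9.$$

**One coordinate large.** Suppose $|x_j|\ge\theta+\tau$. Let $v\in\mathcal P$ be a unit vector within distance $\beta$ of $\mathcal K$. By (3), it suffices to prove $|\langle v|s\rangle|\le0.2$.

Write $f(y)=v(y)/w(y)$. Let $\xi$ describe the point of $\mathcal K$ nearest to $v$, and put
$$\eta_y=f(y)\psi^{\otimes n}-\xi,\qquad r(y)=\sqrt{\mu(y)}\,\big\|(E_y^{1/2})^{\otimes n}\eta_y\big\|.$$
Then $\sum_yr(y)^2\le\beta^2$.

We first show that, whenever good vectors $y,y'$ differ by one in a single coordinate,
$$|f(y)-f(y')|\le\frac{r(y)}{w(y)}+5\,\frac{r(y')}{w(y')}.\tag{12}$$
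Let $\Phi(\eta)=z_y^{-n}\langle\psi^{\otimes n}|E_y^{\otimes n}|\eta\rangle$, so that $f(y)-f(y')=\Phi(\eta_y)-\Phi(\eta_{y'})$. The Cauchy–Schwarz inequality gives
$$|\Phi(\eta_y)|\le\frac{r(y)}{w(y)},\qquad|\Phi(\eta_{y'})|\le\Big(\frac{z_{y'}}{z_y^2}\langle\psi|E_yE_{y'}^{-1}E_y|\psi\rangle\Big)^{n/2}\frac{r(y')}{w(y')}.$$
Put $\Delta=E_y-E_{y'}$. By (5), $\|\Delta\psi\|\le1.02/\sqrt n$. Since $E_{y'}\succeq I/2$,
$$\langle\psi|E_yE_{y'}^{-1}E_y|\psi\rangle=2z_y-z_{y'}+\langle\psi|\Delta E_{y'}^{-1}\Delta|\psi\rangle\le\frac{z_y^2}{z_{y'}}+\frac{2.1}n.$$
By (11), $z_y^2/z_{y'}\ge0.9$. The factor in the bound on $\Phi(\eta_{y'})$ is therefore at most $(1+3/n)^{n/2}<5$. This proves (12).

For $y$ with $y_j=0$, let $y^t$ be obtained by setting coordinate $j$ to $t\operatorname{sgn}(x_j)$. Let $\mathcal Z$ be the set of such $y$ for which $y^0,\dots,y^L$ are all good. By (10),
$$\mu(\mathcal Z)\ge1-2qL-(L+1)e^{-\ell/2}\ge0.99.$$
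Hence the part of $s$ outside $\mathcal Z$ has norm at most $0.1$.

For $y\in\mathcal Z$ and $0\le t\le L$, the definition of $\mu$ and (11) give
$$w(y^t)^2\ge\tfrac q2\,e^{\tau\sqrt n\,t}\,w(y)^2.$$
Sum (12) along $y^0,\dots,y^L$, multiply by $w(y)$, and use (4). The result is
$$|v(y)|\le\sqrt{2/q}\,\Big(e^{-\ell/2}|v(y^L)|+6\sum_{t=0}^Lr(y^t)\Big).$$
These paths are disjoint for different $y\in\mathcal Z$. Therefore
$$\Big(\sum_{y\in\mathcal Z}|v(y)|^2\Big)^{1/2}\le\sqrt{2/q}\,\big(e^{-\ell/2}+6\sqrt{L+1}\,\beta\big)\le0.1.$$
Splitting $\langle v|s\rangle$ over $\mathcal Z$ and its complement gives $|\langle v|s\rangle|\le0.2$. ∎

## Appendix C. Proof of Lemma 2

After a constant number of repetitions, we may assume that the algorithm has error at most $1/144$. Defer its measurements, and let $T$ be its number of calls. We may also assume $T\le\sqrt K/s$, since otherwise there is nothing to prove.

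**The circuits.** Let $A=\lceil9K(2\sqrt K/s+1)/s^2\rceil$. Let $\mathcal E$ have a basis indexed by $X\times[A]$ and one extra symbol. The initial vector $|0\rangle$ uses the extra symbol. Abbreviate $|x\rangle_{\mathcal H}|x,a\rangle_{\mathcal E}$ to $|x,a\rangle$. For signs $\omega\in\{\pm1\}^{X\times[A]}$, the vector
$$|\psi_{j,\omega}\rangle=\sum_{x,a}\omega_{x,a}\sqrt{p_j(x)/A}\,|x,a\rangle$$
purifies $\operatorname{diag}(p_j)$. As its circuit we take the reflection exchanging it with $|0\rangle$, which is its own inverse.

Keep $\omega$ in a uniform superposition in an extra register. The Fourier basis of this register is indexed by sets $S\subseteq X\times[A]$, and multiplication by $\omega_{x,a}$ toggles the membership of $(x,a)$. The register starts in $|\emptyset\rangle$. Define the isometries
$$W_j|S\rangle=\sum_{x,a}\sqrt{p_j(x)/A}\;|S\triangle\{(x,a)\}\rangle|x,a\rangle.$$
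On input $j$, a call acts as
$$\mathcal V_j=I-|0\rangle\langle0|+W_j\langle0|+|0\rangle W_j^\dagger-W_jW_j^\dagger.$$
The joint state $\Xi_j^t$ after $t$ calls is supported on sets of size at most $2t$.

**The progress measure.** Let $\nu(S)$ count the elements of $S$ by their first coordinate. Put $\Gamma_j|S\rangle=\gamma_j(\nu(S))|S\rangle$ and
$$\pi_t=\frac1K\sum_{j=1}^K\langle\Xi_j^t|\Gamma_j|\Xi_0^t\rangle.$$
Then $\pi_0=1$, and operations other than calls do not change $\pi_t$. The projector $\Pi$ onto output $0$ commutes with each $\Gamma_j$. At the end of the algorithm, therefore,
$$|\pi_T|\le3\max_{j\ge1}\big(\|\Pi\,\Xi_j^T\|+\|(I-\Pi)\Xi_0^T\|\big)\le\tfrac12.$$

**One call.** Let $\Gamma=\sum_{j\ge1}|j\rangle\otimes\Gamma_j$, $W=\bigoplus_{j\ge1}W_j$ and $\mathcal V_*=\bigoplus_{j\ge1}\mathcal V_j$. By Cauchy–Schwarz,
$$|\pi_{t+1}-\pi_t|\le K^{-1/2}\|(\Gamma\mathcal V_0-\mathcal V_*\Gamma)\Xi_0^t\|.$$
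For a controlled call, replace $\Xi_0^t$ by its component with control one. With $C_1=\Gamma W_0-W\Gamma$ and $C_2=\Gamma W_0^\dagger-W^\dagger\Gamma$, we have
$$\Gamma\mathcal V_0-\mathcal V_*\Gamma=C_1\langle0|+|0\rangle C_2-C_1W_0^\dagger-WC_2.$$
It suffices to bound $C_1$ and $C_2^\dagger$ on sets of size at most $2T+1$. Under either operator, different sets $S$ have orthogonal images, so we may fix $S$. Write $\nu=\nu(S)$. In either case the terms with $(x,a)\in S$ contribute at most $9K|S|/A\le s^2$ to the squared norm.

For $C_1|S\rangle$, the other terms contribute at most the left side of (7). For $C_2^\dagger\sum_jc_j|j\rangle|S\rangle$ with $\|c\|_2=1$, they contribute at most
$$\mathbb E_{x\sim p_0}\Big|\sum_jc_j\big(r_j(x)\gamma_j(\nu+x)-\gamma_j(\nu)\big)\Big|^2.$$
The expression in parentheses equals
$$r_j(x)\big(\gamma_j(\nu+x)-r_j(x)\gamma_j(\nu)\big)+\big(r_j(x)^2-1\big)\gamma_j(\nu).$$
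By (6), (7) and $r_j\le\sqrt2$, the expectation is at most $(\sqrt2+3)^2s^2$.

The two restricted norms thus add up to at most $6s$, so each call changes $\pi_t$ by at most $12s/\sqrt K$. It follows that $T\ge\sqrt K/(24s)$. ∎

## Appendix D. Weights for the noisy parities

Put $\delta=2\epsilon\le1/2$, and recall that $\lambda=\ln(2M)\ge1$ and $\delta\lambda\le1$. We can write
$$\ln r_j(x)=\alpha\chi_j(x)+\alpha',\qquad|\alpha|\le\delta,\quad|\alpha'|\le\delta^2.$$
Also $|\ln r_j(x)|\le\delta$ and $|r_j(x)-1|\le\delta$. Define
$$u_j(\nu)=\sum_x\nu_x\ln r_j(x),\qquad g_j=\min\{e^{u_j},e\}.$$
Thus $g_j$ is a truncated square root of the likelihood ratio. We count the truncated coordinates smoothly, and switch off all the weights when there are too many:
$$h(u)=\frac1{1+e^{\lambda(1-u)}},\qquad\Lambda=\sum_jh(u_j),\qquad b=\lambda\sqrt K,$$
$$H=\min\{1,\max\{0,2-\Lambda/b\}\},\qquad\gamma_j=g_jH.$$
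Since $\Lambda(0)\le1\le b$, we have $\gamma_j(0)=1$. Clearly $0\le\gamma_j\le3$. We will use the bounds $0\le h'\le\lambda h$ and $|h''|\le\lambda^2h$. They imply that $h$ changes by a factor of at most $e$ over an interval of length $\delta$.

Fix $\nu$, and let a superscript $+$ denote evaluation at $\nu+x$. Then
$$\gamma_j^+-r_j\gamma_j=H(g_j^+-r_jg_j)+g_j^+(H^+-H).\tag{13}$$

**The first term.** It vanishes unless $\Lambda\le2b$ and $u_j\ge1-\delta$. The latter condition gives $h(u_j)\ge1/4$, so at most $8b$ indices contribute. The ratio $g_j^+/g_j$ lies between $1$ and $r_j$, so each contributes at most $e\delta$ in absolute value. The sum of squares is $O(\delta^2b)$.

**The second term.** Since $\Lambda^+\ge\Lambda/e$, it vanishes unless $\Lambda\le2eb$. In that case Taylor's theorem gives, uniformly in $x$,
$$\Lambda^+-\Lambda=\alpha\sum_jh'(u_j)\chi_j(x)+O(\delta^2\lambda^2b).$$
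By orthonormality of the characters, the first summand has mean square
$$\alpha^2\sum_jh'(u_j)^2\le\delta^2\lambda^2\Lambda=O(\delta^2\lambda^2b).$$
Since $|H^+-H|\le|\Lambda^+-\Lambda|/b$, we obtain
$$\mathbb E_x(H^+-H)^2=O(\delta^2\lambda^2/b+\delta^4\lambda^4).$$

By (13), the left side of (7) is
$$O\big(\delta^2b+K\delta^2\lambda^2/b+K\delta^4\lambda^4\big).$$
Substituting $b=\lambda\sqrt K$ gives (9). ∎

## Appendix E. Pure states

For comparison, we show that $O(\log M/\epsilon)$ calls suffice for pure train states. The argument is standard bootstrapping in the style of [21]. We use the fact that $O(\log(M/\eta))$ copies estimate the fidelities with $M$ known pure states to any fixed accuracy, with failure probability $\eta$ [22]. We measure distances by the angle $\arccos|\langle\phi|\phi'\rangle|$, which is at least both $\mathrm B$ and $\mathrm D$.

The purification has the form $\phi\otimes g$. After one call we hold $g$, and two calls then reflect $\mathcal H$ about $\phi$. We begin by using copies to find a train state within angle $1/2$ of $\phi$.

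Suppose we know a train state $u$ within angle $\Delta\le1/2$ of $\phi$. Discard the candidates farther than $\Delta$ from $u$. Up to a phase, each remaining one has the form
$$\operatorname{Exp}(z)=\cos\|z\|\,u+\sin\|z\|\,\frac z{\|z\|},\qquad z\perp u,\quad\|z\|\le\Delta.$$
Starting from $u$, apply $t=\lfloor1/(2\Delta)\rfloor$ pairs of reflections about $u$ and $\phi=\operatorname{Exp}(z)$. This prepares $\operatorname{Exp}(2tz)$.

On the unit ball, $\operatorname{Exp}$ is bi-Lipschitz with absolute constants. Indeed, any two arguments lie in a copy of $\mathbb C^2$, where it is a fixed smooth embedding of a compact ball into projective space. The reflections therefore multiply all angles between candidates by $\Theta(1/\Delta)$. Estimating the fidelities of the amplified state to fixed accuracy gives a train state within $\Delta/2$ of $\phi$, using $O(\log(M/\eta)/\Delta)$ calls.

We stop when $\Delta<\epsilon$. Giving the $i$-th stage from the end failure probability $2^{-i}/10$, the total number of calls is
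$$O\Big(\sum_i2^{-i}\,\frac{i+\log M}{\epsilon}\Big)=O\Big(\frac{\log M}\epsilon\Big).\qquad∎$$
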